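# A SHORT CONVERGENCE PROOF, UNDER CORRECTED ASSUMPTIONS, FOR A BREGMAN PROJECTION ALGORITHM FOR SPLIT VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a corrected form of the strong convergence theorem of Liu and Cho for split variational inequalities with pseudomonotone, uniformly continuous operators in Hilbert spaces. The theorem is false as printed, even on the real line. We keep its assumptions and add a joint continuity condition on the operators and the gradients of the Bregman functions. This condition is weaker than the Lipschitz continuity of the gradients used in the original argument. We also read the CQ step size rule as that argument does. For quadratic Bregman functions, neither point is a restriction. The proof uses one Bregman identity for every step of the algorithm and needs no case distinction on the monotonicity of the error. Counterexamples show that neither correction can be omitted.

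**Keywords.** Bregman distance; Halpern iteration; Line search; Pseudomonotone operator; Split variational inequality.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. For $F:H\to H$, the solutions of the variational inequality on $K$ form the set
$$S(K,F)=\{x\in K:\langle Fx,z-x\rangle\ge0\ \ \forall z\in K\}.$$
Given two such problems, $(C,F_1)$ in $H_1$ and $(Q,F_2)$ in $H_2$, and a bounded linear operator $A:H_1\to H_2$, the split variational inequality problem of Censor, Gibali and Reich [1] asks for a point of
$$\Gamma=\{x\in S(C,F_1):Ax\in S(Q,F_2)\}.$$

Liu and Cho [2] proposed a method that combines the iterations of Byrne [3], Tseng [4] and Halpern [5] in the Bregman geometries of two strongly convex functions $f$ and $g$. It builds on Bregman methods for a single variational inequality, such as [6]. Their main result, [2, Theorem 3.1], asserts that the iterates converge strongly to the Bregman projection of the starting point onto $\Gamma$.

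That statement cannot be proved as printed. Just before (3.31), the proof in [2] takes $\nabla f$ to be Lipschitz continuous, whereas strong convexity gives this only for $\nabla f^*$. The property is used again to reach (3.38), and its analogue for $g$ is needed in the omitted argument for $F_2$. Without it, the iterates may stay away from $\Gamma$ (Examples 4.1 and 4.2). In addition, the rule for the CQ step size has two readings. We adopt the one used in the proofs of [2], since the theorem fails under the other (Example 4.3).

We know of no other proof of this theorem. The proof in [2] first bounds the iterates and then treats two cases by means of the lemmas of Xu [7] and Maingé [8]. Arguments of this kind are commonly shortened by quoting the lemma of Saejung and Yotkaew [9] or an abstract Halpern theorem such as those in [10], which moves that part of the work into the quoted result. We prove the corrected theorem directly, with the following simplifications.

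(i) The Halpern step is an exact recursion. A single subsequence argument finishes the proof, with no preliminary bound on the iterates, no auxiliary function $V_f$, and no quoted lemma on real sequences.

(ii) One observation about rejected step sizes shows both that the line searches terminate and that weak limits are solutions. No comparison of projection residuals at different step sizes is needed.

(iii) The estimates for the Tseng, CQ and Halpern steps all come from the four-point identity.

Several ingredients are borrowed. The four-point identity and its use for extragradient steps follow Solodov and Svaiter [11]. The identity for a convex combination of gradients is known; see [12, (2.3)]. We recall the device of dividing the residual by the Halpern parameter from work on the split feasibility problem, in particular [13]. Lemma 2.1 is a sequence-free version of the perturbation argument in [14] and [2]. The last lines of the main proof are the usual proof of Xu's lemma [7].

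Section 2 collects the tools, Section 3 contains the algorithm and the proof, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. A map that is uniformly continuous on a ball is bounded on that ball, and we use this without comment.

Call $h:H\to\mathbb R$ a *$\sigma$-kernel* if it is $\sigma$-strongly convex and differentiable, and $\nabla h$ is uniformly continuous on bounded sets. Then $\nabla h$ is a bijection of $H$ with the $1/\sigma$-Lipschitz inverse $\nabla h^*$. The Bregman distance $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ satisfies
$$D_h(x,y)\ge\tfrac\sigma2\|x-y\|^2,\qquad D_h(x,y)+D_h(y,x)=\langle\nabla h(x)-\nabla h(y),x-y\rangle.\tag{2.1}$$
The function $D_h(\cdot,x)$ is convex and continuous, hence weakly lower semicontinuous. Its unique minimizer $v=\Pi^h_K(x)$ over $K$ is characterized by
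$$v\in K,\qquad\langle\nabla h(v)-\nabla h(x),z-v\rangle\ge0\quad\forall z\in K.\tag{2.2}$$
Since $D_h(\cdot,x)-D_h(\cdot,y)$ is affine with gradient $\nabla h(y)-\nabla h(x)$, we have the *four-point identity*
$$D_h(p,x)-D_h(p,y)=D_h(v,x)-D_h(v,y)+\langle\nabla h(y)-\nabla h(x),p-v\rangle.\tag{2.3}$$

An operator $F:H\to H$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$ for all $x,y\in H$. Call $F$ *admissible* if it is pseudomonotone and uniformly continuous, and $\|Fx\|\le\liminf\|Fx_n\|$ whenever $x_n\rightharpoonup x$. For such $F$, Minty's description of the solution set holds (see [15]):
$$S(K,F)=\{x\in K:\langle Fz,z-x\rangle\ge0\ \ \forall z\in K\}.\tag{2.4}$$
The inclusion $\subset$ is pseudomonotonicity. For the converse, replace $z$ by $x+t(z-x)$, divide by $t$ and let $t\downarrow0$. In particular, $S(K,F)$ is closed and convex.

**Lemma 2.1.** *Let $F$ be admissible and let $x_n\rightharpoonup x\in K$. If $\liminf\langle Fx_n,z-x_n\rangle\ge0$ for every $z\in K$, then $x\in S(K,F)$.*

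*Proof.* Otherwise (2.4) gives $z\in K$ with $\langle Fz,z-x\rangle<0$. As $F$ is continuous and $\{x_n\}$ is bounded, there is $\delta>0$ such that, for all large $n$, we have $\langle Fz',z'-x_n\rangle<0$ whenever $\|z'-z\|\le\delta$. Pseudomonotonicity gives $\langle Fx_n,z'-x_n\rangle<0$ for these $z'$. Taking the supremum over $z'$ yields
$$\delta\|Fx_n\|\le-\langle Fx_n,z-x_n\rangle.$$
Thus $Fx_n\to0$. Hence $Fx=0$ and $x\in S(K,F)$, a contradiction. □

Let $U,V$ be maps from $H$ into Hilbert spaces, both uniformly continuous on bounded sets. Call the pair $(U,V)$ *compatible* if
$$\frac{\|Uy_n-Ux_n\|\,\|Vy_n-Vx_n\|}{\|y_n-x_n\|}\to0\quad\text{whenever $\{x_n\}$ is bounded and }0\ne y_n-x_n\to0.$$
This holds if either map is Lipschitz on bounded sets. It also holds if both are Hölder on bounded sets, with exponents whose sum exceeds $1$.

## 3. The Algorithm and Its Convergence

**Assumption 3.1.**

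(H1) The sets $C\subset H_1$ and $Q\subset H_2$ are closed and convex, $A:H_1\to H_2$ is bounded and linear, and $\Gamma\ne\emptyset$.

(H2) The function $f$ is a $\sigma$-kernel on $H_1$, and $g$ is a $\varsigma$-kernel on $H_2$.

(H3) The operators $F_1$ and $F_2$ are admissible.

(H4) The numbers $\lambda_n\in(0,1)$ satisfy $\lambda_n\to0$ and $\sum\lambda_n=\infty$.

(H5) The pairs $(\nabla f,F_1)$, $(\nabla g,F_2)$ and $(\nabla f,\nabla g\circ A)$ are compatible.

Conditions (A1)–(A8) of [2] imply (H1)–(H4), because a convex function that is bounded and uniformly Fréchet differentiable on bounded sets has a uniformly continuous gradient on bounded sets [16]. Condition (H5) is the addition. It is automatic when $\nabla f$ and $\nabla g$ are Lipschitz on bounded sets, and then it asks nothing more of $F_1$ and $F_2$.

The algorithm uses the following procedure twice. Its data $(h,K,F,\theta,\rho,\gamma)$ are a $\sigma$-kernel $h$, a nonempty closed convex set $K$, an admissible $F$, and numbers $\theta\in(0,\sigma)$ and $\rho,\gamma\in(0,1)$. For $x\in H$ and $\tau>0$, put
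$$v=v(x,\tau)=\Pi_K^h\nabla h^*(\nabla h(x)-\tau Fx).$$
We say that $\tau$ is *accepted* at $x$ if $\tau\|Fv-Fx\|\le\theta\|v-x\|$, and *rejected* otherwise. The *Tseng step* at $x$ takes the first accepted $\tau$ among $\rho,\rho\gamma,\rho\gamma^2,\dots$ and returns $(v,s)$, where
$$s=\nabla h^*\big(\nabla h(v)-\tau(Fv-Fx)\big).$$

**Algorithm 1.** Choose $x_1\in H_1$, $\kappa,\iota,\rho,\gamma\in(0,1)$, $\mu\in(0,\varsigma)$, $\nu\in(0,\sigma)$ and $0<\alpha<\chi<1$. For $n=1,2,\dots$, do the following.

*Step 1.* Let $(u_n,t_n)$ be the output of the Tseng step at $Ax_n$ with data $(g,Q,F_2,\mu,\kappa,\iota)$.

*Step 2.* Put $d_n=A^*(\nabla g(t_n)-\nabla g(Ax_n))$ and $y_n=\nabla f^*(\nabla f(x_n)+\alpha_nd_n)$, where $\alpha_n>0$ is any number for which
$$\alpha D_f(y_n,x_n)\le\alpha_nD_g(Ay_n,Ax_n)\le\chi D_f(y_n,x_n).\tag{3.1}$$

*Step 3.* Let $(v_n,s_n)$ be the output of the Tseng step at $y_n$ with data $(f,C,F_1,\nu,\rho,\gamma)$.

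*Step 4.* Put $x_{n+1}=\nabla f^*\big(\lambda_n\nabla f(x_1)+(1-\lambda_n)\nabla f(s_n)\big)$.

**Remark 3.1.** In [2], one fixes $\varpi>0$ and $\eta>1$ with $\alpha\eta<\chi$. Then $\alpha_n$ is the least number $\tau=\varpi\eta^l$, $l\in\mathbb Z$, with $\alpha D_f(y_n,x_n)\le\tau D_g(Ay_n,Ax_n)$, and $\alpha_n=\varpi$ if $y_n=x_n$. This has two readings:

(R1) the point $y_n$ is held fixed while $\tau$ varies;

(R2) the point $y_n$ is recomputed for each $\tau$.

Lemma 3.2 and inequality (3.22) of [2] use (R1). Under (R1), the test holds at $\alpha_n$ and fails at $\alpha_n/\eta$ when $y_n\ne x_n$, which gives (3.1). So Algorithm 1 includes every infinite run of the method of [2] under (R1). We omit the stopping test of [2], since the theorem concerns infinite sequences.

The first lemma contains everything we need about Steps 1 and 3.

**Lemma 3.1.** *Consider the Tseng step with data $(h,K,F,\theta,\rho,\gamma)$, and suppose that $(\nabla h,F)$ is compatible.*

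(i) *The line search terminates at every $x\in H$.*

(ii) *If $x_n\rightharpoonup x$ and the outputs $(v_n,s_n)$ at $x_n$ satisfy $v_n-x_n\to0$, then $x\in S(K,F)$.*

(iii) *For $p\in S(K,F)$, the output $(v,s)$ at any $x$ satisfies*
$$D_h(p,x)-D_h(p,s)\ge\tfrac{\sigma-\theta}2\big(\|v-x\|^2+\|s-v\|^2\big).$$

*Proof.* By (2.2), $v=v(x,\tau)$ is the unique point of $K$ with
$$\langle\nabla h(v)-\nabla h(x)+\tau Fx,z-v\rangle\ge0\quad\forall z\in K.\tag{3.2}$$
Let $x_n\rightharpoonup x$ and $w_n=v(x_n,\tau_n)$. We claim that $x\in S(K,F)$ in each of two situations:

(a) $\inf\tau_n>0$ and $w_n-x_n\to0$;

(b) $\tau_n\to0$ and each $\tau_n$ is rejected at $x_n$.

Put $\xi_n=(\nabla h(w_n)-\nabla h(x_n))/\tau_n$. In (a), $\xi_n\to0$ by uniform continuity. In (b), fix $z\in K$. By (2.1) and (3.2), $\sigma\|z-w_n\|\le\|\nabla h(z)-\nabla h(x_n)+\tau_nFx_n\|$, so $\{w_n\}$ is bounded. Rejection and compatibility now give, in turn,
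$$\theta\|w_n-x_n\|<\tau_n\|Fw_n-Fx_n\|\to0,\qquad\|\xi_n\|\le\frac{\|\nabla h(w_n)-\nabla h(x_n)\|\,\|Fw_n-Fx_n\|}{\theta\|w_n-x_n\|}\to0.$$
In both situations, therefore, $w_n\rightharpoonup x$, so $x\in K$. For each $z\in K$, (3.2) yields
$$\langle Fx_n,z-x_n\rangle\ge\langle Fx_n,w_n-x_n\rangle-\langle\xi_n,z-w_n\rangle\to0.$$
Lemma 2.1 proves the claim.

(i) If every $\rho\gamma^k$ were rejected at $x$, then (b) with $x_n\equiv x$ would give $x\in S(K,F)$. But then $v(x,\tau)=x$ by (3.2), and every $\tau$ is accepted.

(ii) If the accepted steps $\tau_n$ are bounded away from zero, apply (a). Otherwise apply (b) to a subsequence of the rejected steps $\tau_n/\gamma$.

(iii) The definition of $s$, (3.2) and (2.4) give $\langle\nabla h(s)-\nabla h(x),p-v\rangle\ge\tau\langle Fv,v-p\rangle\ge0$. Hence, by (2.3), (2.1) and acceptance,
$$\begin{aligned}D_h(p,x)-D_h(p,s)&\ge D_h(v,x)-D_h(v,s)\\&=D_h(v,x)+D_h(s,v)-\tau\langle Fv-Fx,v-s\rangle\\&\ge\tfrac\sigma2\big(\|v-x\|^2+\|s-v\|^2\big)-\theta\|v-x\|\,\|s-v\|.\end{aligned}$$
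The inequality $2ab\le a^2+b^2$ finishes the proof. □

We turn to Step 2. For $d\ne0$, $\tau>0$ and $y=\nabla f^*(\nabla f(x)+\tau d)$, put
$$r=\frac{\tau D_g(Ay,Ax)}{D_f(y,x)}.$$
Condition (3.1) says that $r\in[\alpha,\chi]$. By (2.1),
$$r\|d\|\le\frac{2\|A\|}{\sigma}\cdot\frac{\|\nabla f(y)-\nabla f(x)\|\,\|\nabla g(Ay)-\nabla g(Ax)\|}{\|y-x\|}.\tag{3.3}$$
The next lemma shows that Step 2 can always be carried out, though not necessarily with $\alpha_n$ of the form $\varpi\eta^l$. It plays no other role.

**Lemma 3.2.** *Under Assumption 3.1, some $\alpha_n>0$ satisfies (3.1).*

*Proof.* Write $x=x_n$ and $d=d_n=A^*e$. If $d=0$, any $\alpha_n$ will do. Otherwise $r$ is continuous in $\tau$, and $r\to0$ as $\tau\to0$ by (3.3) and (H5).

The point $y$ minimizes $D_f(\cdot,x)-\tau\langle d,\cdot\rangle$. So $\langle e,Ay\rangle\ge\langle d,z\rangle-D_f(z,x)/\tau$ for every $z\in H_1$, and thus $\|Ay\|\to\infty$ as $\tau\to\infty$. By (2.1), $D_f(y,x)\le\tau\|e\|\,\|Ay-Ax\|$, whence $r\ge\varsigma\|Ay-Ax\|/(2\|e\|)\to\infty$. The intermediate value theorem applies. □

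**Lemma 3.3.** *Let Assumption 3.1 hold, let $p\in\Gamma$, and put $R_n=D_f(p,x_n)-D_f(p,s_n)$. Then $R_n\ge0$. If $R_n\to0$ and $s_n\rightharpoonup x$ along a subsequence, then $x\in\Gamma$.*

*Proof.* Lemma 3.1(iii), followed by (2.3) with $v=Ay_n$, gives
$$\tfrac{\varsigma-\mu}2\|u_n-Ax_n\|^2\le D_g(Ap,Ax_n)-D_g(Ap,t_n)\le D_g(Ay_n,Ax_n)+\langle d_n,p-y_n\rangle.\tag{3.4}$$
In particular, the right side is nonnegative. So (2.3) with $v=y_n$, together with (3.1), gives
$$D_f(p,x_n)-D_f(p,y_n)=D_f(y_n,x_n)+\alpha_n\langle d_n,p-y_n\rangle\ge(1-\chi)D_f(y_n,x_n).$$
Adding Lemma 3.1(iii) for Step 3, we obtain
$$R_n\ge\tfrac{(1-\chi)\sigma}2\|y_n-x_n\|^2+\tfrac{\sigma-\nu}2\big(\|v_n-y_n\|^2+\|s_n-v_n\|^2\big)\ge0.$$

Along the given subsequence these three differences tend to zero. Thus $x_n\rightharpoonup x$ and $y_n\rightharpoonup x$, and $x\in S(C,F_1)$ by Lemma 3.1(ii). Whenever $d_n\neq0$, (3.3) holds with $r\ge\alpha$, so $d_n\to0$ by (H5). Also $D_g(Ay_n,Ax_n)\to0$ by (2.1). Now (3.4) gives $u_n-Ax_n\to0$. Since $Ax_n\rightharpoonup Ax$, Lemma 3.1(ii) gives $Ax\in S(Q,F_2)$. □

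**Theorem 3.1.** *Under Assumption 3.1, every sequence $\{x_n\}$ produced by Algorithm 1 converges in norm to $\Pi^f_\Gamma(x_1)$.*

*Proof.* The set $\Gamma$ is closed and convex by (2.4). Put
$$p=\Pi_\Gamma^f(x_1),\qquad m=D_f(p,x_1)=\min_{x\in\Gamma}D_f(x,x_1),\qquad a_n=D_f(p,x_n).$$
By (2.3), for any $w\in H_1$,
$$D_f(p,w)-a_{n+1}=D_f(x_{n+1},w)+\langle\nabla f(x_{n+1})-\nabla f(w),p-x_{n+1}\rangle.$$
Average this over $w=x_1$ and $w=s_n$ with weights $\lambda_n$ and $1-\lambda_n$. The inner products cancel by Step 4, leaving
$$a_{n+1}=(1-\lambda_n)a_n+\lambda_n(m-E_n),\tag{3.5}$$
where
$$E_n=D_f(x_{n+1},x_1)+\frac{1-\lambda_n}{\lambda_n}\big(R_n+D_f(x_{n+1},s_n)\big).$$

Fix $\varepsilon>0$, and suppose that $E_n\le m-\varepsilon$ along a subsequence. All terms of $E_n$ are nonnegative and $\lambda_n\to0$. Along this subsequence, therefore, $x_{n+1}$ is bounded, $R_n\to0$ and $x_{n+1}-s_n\to0$. After a further extraction, $x_{n+1}$ and $s_n$ have a common weak limit $x$, which lies in $\Gamma$ by Lemma 3.3. Then
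$$m\le D_f(x,x_1)\le\liminf D_f(x_{n+1},x_1)\le m-\varepsilon,$$
which is impossible.

Hence there is $N$ with $E_n>m-\varepsilon$ for all $n\ge N$. For these $n$, (3.5) gives $a_{n+1}-\varepsilon\le(1-\lambda_n)(a_n-\varepsilon)$. Since $\prod_{n\ge N}(1-\lambda_n)=0$, it follows that $\limsup a_n\le\varepsilon$. Thus $a_n\to0$, and $x_n\to p$ by (2.1). □

**Remark 3.2.** Suppose that $f$ and $g$ are quadratic, for instance $\frac12\|\cdot\|^2$ as in both experiments of [2]. Then (H5) is automatic. When $d_n\ne0$, the quotient $r/\tau$ is a positive number independent of $\tau$, so (R1) and (R2) define the same step. In this case Theorem 3.1 proves the convergence assertion of [2] with no added assumption.

## 4. Counterexamples

Throughout this section, $H_1=H_2=C=\mathbb R$ and $A=I$. The functions $f,g$ are $1$-strongly convex and $C^1$, and the operators are monotone and uniformly continuous. Each example satisfies (A1)–(A8) of [2], and the stopping test of [2] ($u_n=Ax_n$ and $v_n=y_n$) is never met.

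The first example refutes [2, Theorem 3.1] under both readings. It also shows that neither of the first two pairs can be removed from (H5).

**Example 4.1.** Let $Q=\mathbb R$, $\mu=\nu=\frac14$, $x_1=1$, and
$$f(x)=g(x)=\tfrac12x^2+\tfrac35|x|^{5/3},\qquad Fx=1+\sqrt[3]{x}.$$
Take $(F_1,F_2)=(F,0)$ or $(0,F)$, so that $\Gamma=\{-1\}$. The other parameters are arbitrary.

Consider the Tseng step for $F$ at $x\in(0,1]$. Here $f'(v)=f'(x)-\tau Fx$, so $v<x$. Small steps are accepted, because $F$ is Lipschitz near $x$. If $v\le0$, then $2\tau\ge\tau Fx\ge x^{2/3}+|v|^{2/3}$, and
$$\tau|Fv-Fx|\ge\tfrac12\big(x^{2/3}+|v|^{2/3}\big)\big(x^{1/3}+|v|^{1/3}\big)\ge\tfrac12|v-x|,$$
so $\tau$ is rejected. The accepted step therefore has $0<v<x$, and $f'(s)=f'(x)-\tau Fv$ gives $v<s<x$. The Tseng step for the zero operator is the identity.

Since $f=g$, the two readings agree, and either $y_n=x_n$ or $\alpha_n\le\chi<1$. So $y_n$ lies between $x_n$ and $t_n$. Finally, $x_{n+1}$ lies between $s_n$ and $1$. By induction $x_n\in(0,1]$ for all $n$, and $x_n\not\to-1$.

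As $f'$ is $\frac23$-Hölder on bounded sets, only the pair containing $F$ violates (H5).

The third pair cannot be removed either.

**Example 4.2.** Let $F_1=F_2=0$ and $Q=\Gamma=\{1\}$, so that $t_n=1$ and $s_n=y_n$. Take $\varpi=1$, $\eta=2$, $\alpha=\frac15$ and $\chi=\frac12$. Then (R1) says that $\alpha_n$ is an integer power of $2$ with $\frac15\le r<\frac25$.

Put $b_1=\frac14$ and $b_{k+1}=b_k^2$. Let $\phi$ be the continuous nondecreasing function that vanishes on $(-\infty,0]$, satisfies $\phi(b_k)=\sqrt{b_k}-b_k$, is affine on each $[b_k-b_k^2,b_k]$, and is constant on each $[b_{k+1},b_k-b_k^2]$ and on $[b_1,\infty)$. Set
$$f(x)=\tfrac12x^2+\int_0^x\phi(t)\,dt,\qquad g(x)=\tfrac12x^2+\tfrac23\max\{x,0\}^{3/2}.$$
Then $g'(1)=2$, $f'(b_k)=\sqrt{b_k}$, $f(b_k)\sim\frac32b_k^2$ and $g(b_k)\sim\frac23b_k^{3/2}$. At $x_n=0$, the step $\alpha_n=\sqrt{b_k}/2$ gives $y_n=b_k$, and $r\to\frac29$ as $k\to\infty$. This step therefore obeys (R1) for all large $k$.

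For $x_1\in(-\frac23,0)$, the step $\alpha_1=\frac14$ gives $f'(y_1)=(2+3x_1)/4>0$. As $x_1\downarrow-\frac23$, we have $y_1\to0$ and $r\to\frac14$. Fix $x_1$ so close to $-\frac23$ that this step obeys (R1).

Now choose $\lambda_n=f'(y_n)/(f'(y_n)-x_1)$, which makes $x_{n+1}=0$, and take $y_n=b_{k(n)}$ with $k(n)$ large for $n\ge2$. If $k(n)\to\infty$ slowly enough, (H4) holds. Yet $x_n=0\notin\Gamma$ for all $n\ge2$.

Under (R2), convergence can fail even with Lipschitz gradients.

**Example 4.3.** Let $F_1=F_2=0$, $Q=\Gamma=\{0\}$ and $g(x)=\frac12x^2$. Let $f'(x)=x$ for $|x|\le1$, and $f'(x)=10x-9\operatorname{sgn}x$ otherwise. Take $\varpi=1$, $\eta=8$, $\alpha=\frac19$, $\chi=\frac9{10}$, $\lambda_n=1/(n+9)$ and $x_1=\frac32$.

Suppose that $x_n\in[1.3,1.7]$. A trial step $\tau\le1$ gives $y=(1-\tau/10)x_n>1$. Then $D_f(y,x_n)=10D_g(y,x_n)>0$, and the test fails. The step $\tau=8$ passes, because $D_f\le10D_g$ everywhere. So $\alpha_n=8$ and $f'(y_n)=2x_n-9$.

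By symmetry, $|x_n|\in[1.3,1.7]$ implies $|f'(y_n)|\in[5.6,6.4]$. Moreover,
$$|f'(x_{n+1})-f'(y_n)|=\lambda_n|6-f'(y_n)|\le1.24.$$
Hence $|f'(x_{n+1})|\in[4,8]$, that is, $|x_{n+1}|\in[1.3,1.7]$. By induction, $x_n\not\to0$.

## 5. Conclusion

The convergence theorem of Liu and Cho is false under its printed assumptions. It holds once the compatibility condition (H5) is added and the CQ step satisfies (3.1). Both requirements follow from properties used in the original proof, and both are automatic for quadratic Bregman functions. The corrected theorem follows from one lemma on the Tseng step, the estimates (3.3) and (3.4) for the CQ step, and the exact recursion (3.5).
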